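\documentclass[abstract,11pt,DIV=12]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\M}{\mathsf{Q}}

\begin{document}
\title{Sharp Averaging Bounds for Mechanical Systems under Gaussian and Related Random Vibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how strong and how rough a random vibration may be before the averaging principle for affine connection systems fails. We consider stationary vibrations with independent, identically distributed, symmetric components that are Gaussian or satisfy Gaussian-type moment bounds. The averaged system is held fixed, and some symmetric product of the control vector fields is assumed to be nonzero at the initial configuration. We prove that the expected averaging error on a finite time interval is comparable to the mean maximal displacement of the vibration plus the $L^2$ norm of its autocorrelation, both sides being truncated at one. The constants are uniform in amplitude and spectrum. Hence averaging holds if and only if this $L^2$ norm tends to zero. In the same setting, a Gaussian displacement with stationary increments defines a local motion, as the limit of its mollifications, if and only if the autocorrelation of its velocity is locally square integrable. For example, a pendulum can be suspended in this sense from an isotropic fractional Brownian motion exactly when the Hurst index exceeds $3/4$.
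\end{abstract}

\section{Introduction}
A rapidly vibrating mechanical system often moves like a system without vibrations on which an additional force acts. For affine connection control systems with periodic inputs, Bullo \cite{Bullo} identified this force as a combination of symmetric products of the control vector fields. Suttner and Ebenbauer \cite{SE} recently extended his principle to inputs $U(t/\varepsilon)$, where $U$ is a fixed bounded ergodic semimartingale. They also showed that one change of variables reduces the stochastic equation to an ordinary one, so that its solutions exist path-wise in the sense of Sussmann \cite{Sussmann}. Randomly shaken pendulums are treated in \cite{Ovseyevich}, \cite{LuoSheng}. For a fixed mixing input, Khasminskii's central limit theorem \cite{Khasminskii} describes fluctuations of order $\sqrt{\varepsilon}$ about the averaged motion.

These limit theorems speed up one given signal. A random vibration, however, is usually specified by its spectrum, and amplitude, bandwidth and center frequency can be varied independently. This raises a question that seems not to have been asked: \emph{Which property of the spectrum decides whether a random vibration can be averaged?} There is also a limiting form of the question. When a system is shaken through its support, the continuous input of \cite{SE} is the velocity of the support. Does the system still have a motion if the support has no velocity, for instance if it follows a Brownian path?

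The difficulty is that the transformed equation is quadratic in the input. Such equations were studied for deterministic inputs by Bressan and Rampazzo \cite{BR}. For Gaussian inputs one is led to Wick squares, whose construction from a locally square integrable covariance is classical; see \cite{MR}. The divergence of a quadratic term of this kind is called \emph{variance blowup}. Hairer \cite{Hairer} showed, for the KPZ equation and for first-order equations with fractional noise, that a suitably weakened noise then produces a new white noise. Further cases are proved in \cite{GH}, \cite{DG}. Wang, Xia and Zheng \cite{WXZ} found the threshold for square integrable Skorokhod solutions of a linear wave equation with power-law noise, and it lies at the same noise regularity as our index $3/4$. These results on equations concern particular scaling families of noises. Moreover, the divergence of one term in an expansion does not by itself show that the solutions of a nonlinear equation diverge.

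We answer both questions in terms of the $L^2$ norm $\kappa$ of the autocorrelation of the input. Throughout, the components of the input are independent, identically distributed and symmetric, and the averaged system is held fixed. The lower bounds require a nonzero symmetric product at the initial configuration. Theorem~\ref{thm:error} determines the averaging error up to constant factors for all Gaussian vibrations, and for a wider class that contains the stationary version of the main example of \cite{SE}. It needs no mixing condition, no scaling form and no bound on the amplitude. Theorem~\ref{thm:rough} shows that a rough Gaussian displacement defines a local motion exactly when $\kappa$ is finite. Otherwise the mollified motions diverge almost surely on every time interval.

The proofs rest on two observations. The change of variables from \cite{Bullo}, \cite{SE} can be applied a second time, now along the symmetric products. And a rescaling of time makes every vibration weak, so that one linearization gives lower bounds for vibrations of any strength.

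\section{Motivation: Averaging of Random Vibrations with Fixed Amplitude}
We first recall the setting of \cite{SE}. Let $\M$ be a closed submanifold of $\R^N$ with an affine connection $\nabla$, vector fields $Y_0,\ldots,Y_m$ and a linear bundle map $R$, all smooth. The indices $i,j$ are summed from $1$ to $m$ when they occur once up and once down. Other indices are summed only explicitly. For $(q_0,v_0)\in\mathsf{TQ}$, consider
\begin{equation}\label{eq:sys}
\begin{gathered}
\nabla_{\dot q}\dot q=Y_0(q)+R(q)\dot q+Y_i(q)\,\dot u^i,\\
q(0)=q_0,\qquad \dot q(0)=v_0+Y_i(q_0)\,u^i(0).
\end{gathered}
\end{equation}
The initial condition describes an input that is switched on at time zero. In the ambient space, $\nabla_{\dot q}\dot q=\ddot q+\Gamma(q)(\dot q,\dot q)$ with $\Gamma(q)$ symmetric and bilinear. We extend all coefficients smoothly to $\R^N$ once and for all. The symmetric products are
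\begin{equation}\label{eq:P}
P_{ij}:=\langle Y_i:Y_j\rangle=DY_i\,Y_j+DY_j\,Y_i+2\Gamma(Y_i,Y_j).
\end{equation}
In the variable $v:=\dot q-Y_i(q)u^i$, system \eqref{eq:sys} reads
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot q&=v+Y_iu^i,\\
\dot v&=Y_0+Rv-\Gamma(v,v)+\big(RY_i-DY_i\,v-2\Gamma(Y_i,v)\big)u^i-\tfrac12P_{ij}u^iu^j,
\end{aligned}
\end{equation}
with initial value $(q_0,v_0)$. This is an ordinary differential equation on $\mathsf{TQ}$ for every continuous $u$, and we use it to define solutions of \eqref{eq:sys}. For semimartingale inputs, these are also the solutions in the sense of It\^o, Stratonovich and Sussmann \cite[Theorem~1]{SE}.

Let $\Lambda^{ij}$ be the mean of $\frac12u^iu^j$. The \emph{averaged system} is
\begin{equation}\label{eq:av}
\nabla_{\dot{\bar q}}\dot{\bar q}=\bar Y_0(\bar q)+R(\bar q)\dot{\bar q},\qquad \bar Y_0:=Y_0-\Lambda^{ij}P_{ij},
\end{equation}
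with initial value $(q_0,v_0)$. Fix $T>0$ such that $\bar q$ exists on $[0,T]$. If $u(t)=U(t/\varepsilon)$ for a bounded, ergodic, zero-mean semimartingale with $U(0)=0$, then almost surely $q\to\bar q$ uniformly on $[0,T]$ as $\varepsilon\to0$ \cite[Theorem~2]{SE}.

\section{Affine Connection Systems with Random Vibrations of Arbitrary Strength}
We now drop the parameter $\varepsilon$.

\begin{definition}\label{def:vib}
A \emph{random vibration} is a strictly stationary $\R^m$-valued process $U$ with continuous paths whose components are independent, identically distributed, square integrable and symmetric, meaning that $-U^1$ has the law of $U^1$. Its \emph{autocorrelation} is $r(t):=\E\,U^1(0)U^1(|t|)$.
\end{definition}

Thus $\Lambda^{ij}=\frac12r(0)\delta^{ij}$. To compare different vibrations, \emph{we hold the averaged system \eqref{eq:av} fixed}. That is, $\bar Y_0$ is given, and the \emph{motion} $Q$ under $U$ is the solution of \eqref{eq:sys} with $u=U$ and
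\begin{equation}\label{eq:comp}
Y_0=\bar Y_0+\tfrac12r(0)\sum_kP_{kk}.
\end{equation}
This is the same as fixing $Y_0$ in two cases. The first is that $r(0)$ is fixed, as in \cite{SE}. The second is that $\sum_kP_{kk}=0$, as for the pendulum in Section~\ref{sec:ex}. Otherwise \eqref{eq:comp} means that the mean vibrational force is compensated.

The \emph{displacement} $W$ and the \emph{quadratic fluctuation} $Z$ of $U$ are
\[
W^i(t):=\int_0^tU^i\,\dd s,\qquad Z^{ij}(t):=\int_0^t\big(\tfrac12U^iU^j-\Lambda^{ij}\big)\,\dd s.
\]
Both have stationary increments. With $\|\cdot\|_\infty$ the supremum norm on $[0,T]$, we set
\begin{equation}\label{eq:sizes}
d:=\E\|W^1\|_\infty,\qquad \kappa:=\Big(\int_0^Tr(t)^2\,\dd t\Big)^{1/2},\qquad \theta:=d+\kappa.
\end{equation}
Define also $\varsigma(t)\ge0$ by $\varsigma(t)^2:=\int_0^t\int_0^tr(s-s')^2\,\dd s\,\dd s'$.

\begin{assumption}[Gaussian-type moments]\label{ass:mom}
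There is a constant $K$ such that, for all $t>0$ and all $i,j$,
\[
\|W^1(t)\|_{L^{24}}\le K\,\E|W^1(t)|,\qquad K^{-1}\|Z^{ij}(t)\|_{L^{24}}\le\varsigma(t)\le K\,\E|Z^{ij}(t)|.
\]
\end{assumption}

If $U$ satisfies Assumption~\ref{ass:mom}, then so does $aU(t/\varepsilon)$ for all $a,\varepsilon>0$, with the same $K$.

\begin{example}
Every Gaussian random vibration satisfies Assumption~\ref{ass:mom} with one absolute constant $K$. Indeed, Wick's formula gives $\E Z^{ij}(t)^2=\frac14(1+\delta^{ij})\varsigma(t)^2$, and all $L^p$ norms with $p<\infty$ are equivalent on Wiener chaos of order at most two \cite{Janson}.
\end{example}

\begin{example}\label{ex:sin}
Let $U^i=\sin B^i$, where $B$ is a Brownian motion with $B(0)$ uniform on $[0,2\pi]^m$. This is the stationary version of \cite[Example~2]{SE}, and $r(t)=\frac12e^{-|t|/2}$. Each integrand in $W$ and $Z$ has the form $\phi(B)$, where $\phi$ is a trigonometric polynomial with $\frac12\Delta\phi=-\mu\phi$ and $\mu\in\{\frac12,1,2\}$. Its covariance is a positive multiple of $e^{-\mu|t|}$. So $\varsigma(t)$ and the $L^2$ norms of $W^i(t)$ and $Z^{ij}(t)$ are comparable to $\min\{t,\sqrt t\}$. By It\^o's formula,
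\[
\mu\int_0^t\phi(B)\,\dd s=\phi(B(0))-\phi(B(t))+\int_0^tD\phi(B)\,\dd B.
\]
Boundedness of $\phi$ and the Burkholder--Davis--Gundy inequality give an upper bound of the same order in $L^{24}$, even for the supremum over $[0,t]$. H\"older's inequality then gives the lower bound in $L^1$. Hence Assumption~\ref{ass:mom} holds.
\end{example}

From now on, $c$ and $C$ denote positive constants that depend only on $\Gamma,\bar Y_0,R,Y_1,\ldots,Y_m$ and on $q_0,v_0,T,K$. We fix the H\"older exponents
\[
\alpha:=0.6<\alpha':=0.62,\qquad \beta:=0.42<\beta':=0.45,
\]
so that $\beta<\alpha$ and $\alpha+\beta>1$. The first inequality below is a form of Wiener's lemma on positive definite functions.

\begin{proposition}\label{prop:mom}
Let $U$ satisfy Assumption~\ref{ass:mom}. For any $T>0$ and $\lambda\in(0,1]$,
\begin{gather}
\kappa^2\le\frac8\lambda\int_0^{\lambda T}r(t)^2\,\dd t,\label{eq:double}\\
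d\le C\sqrt\kappa,\qquad \E\|W\|_{C^{\alpha'}}^2\le Cd^{2/9}\kappa^{8/9},\qquad \E\|Z\|_{C^{\beta'}}^2\le C\kappa^2.\label{eq:holder}
\end{gather}
\end{proposition}

\begin{proof}
We have $\varsigma(t)^2=2\int_0^t(t-s)r(s)^2\,\dd s$. Also, $\varsigma(t)$ is the $L^2$ norm of $\int_0^tU^1\tilde U^1\,\dd s$ for an independent copy $\tilde U^1$ of $U^1$. Therefore
\begin{equation}\label{eq:vs}
t\int_0^{t/2}r^2\le\varsigma(t)^2\le2t\int_0^tr^2,\qquad \varsigma(nt)\le n\,\varsigma(t)\quad(n\in\mathbb N).
\end{equation}
For $t=\lambda T$ and $n=\lceil1/\lambda\rceil\le2/\lambda$, we get $2nt\kappa^2\le\varsigma(2nt)^2\le8n^2t\int_0^tr^2$. This proves \eqref{eq:double}.

For $h\le T$, the Cauchy--Schwarz inequality gives $\E W^1(h)^2\le2h\int_0^h|r|\le2\kappa h^{3/2}$. By Assumption~\ref{ass:mom} and \eqref{eq:vs},
\begin{equation}\label{eq:incr}
\begin{aligned}
\|W^1(h)\|_{L^{24}}&\le K\min\{d,\sqrt{2\kappa}\,h^{3/4}\}\le Cd^{1/9}\kappa^{4/9}h^{2/3},\\
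\|Z^{ij}(h)\|_{L^{24}}&\le K\kappa\sqrt{2h}.
\end{aligned}
\end{equation}
Since $\alpha'<\frac23-\frac1{24}$ and $\beta'<\frac12-\frac1{24}$, Kolmogorov's continuity theorem yields \eqref{eq:holder}.
\end{proof}

\section{A Second Change of Variables and Its Consequences}
\subsection{A Path-wise Interpretation in the Sense of Young}
We write \eqref{eq:ode} in terms of a displacement $w$ and a quadratic fluctuation $z$, and we insert a parameter $\lambda\in\R$:
\begin{equation}\label{eq:lam}
\dd q=v\,\dd t+Y_i\,\dd w^i,\qquad \dd v=F\,\dd t+G_i\,\dd w^i-P_{ij}\,\dd z^{ij}.
\end{equation}
Here the initial value is $(q_0,\lambda v_0)$, and
\[
F:=\lambda^2\bar Y_0+\lambda Rv-\Gamma(v,v),\qquad G_i:=\lambda RY_i-DY_i\,v-2\Gamma(Y_i,v).
\]
For $\lambda=1$ and $(w,z)=(W,Z)$, this is \eqref{eq:ode}.

The vector fields in front of $\dd z^{ij}$ act only on $v$ and depend only on $q$, just as the control vector fields in \eqref{eq:sys} do. So they can be removed in the same way. For $p:=v+P_{ij}(q)z^{ij}$, we obtain
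\begin{equation}\label{eq:second}
\begin{aligned}
\dd q&=v\,\dd t+\sum_kY_k\,\dd w^k,\\
\dd p&=\big(F+z^{ij}DP_{ij}\,v\big)\,\dd t+\sum_k\big(G_k+z^{ij}DP_{ij}\,Y_k\big)\,\dd w^k,
\end{aligned}
\end{equation}
where $v$ now stands for $p-P_{ij}(q)z^{ij}$. With $y:=(q,p)$ and $w^0(t):=t$, this has the form
\begin{equation}\label{eq:young}
y(t)=(q_0,\lambda v_0)+\sum_{k=0}^m\int_0^tf_k(\lambda,y(s),z(s))\,\dd w^k(s)
\end{equation}
with smooth maps $f_k$.

Let $\mathcal E$ be the Banach space of pairs $\xi=(w,z)\in C^\alpha([0,T],\R^m)\times C^\beta([0,T],\R^{m\times m})$ with $\xi(0)=0$, and denote its norm by $\|\xi\|$. Since $\alpha+\beta>1$, Young's theorem \cite{Young} defines $\int g\,\dd w$ for $g\in C^\beta$ and $w\in C^\alpha$. On an interval of length $h$, the H\"older seminorms satisfy
\begin{equation}\label{eq:YL}
\Big[\int g\,\dd w\Big]_\alpha\le C\big(\sup|g|+h^\beta[g]_\beta\big)[w]_\alpha.
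\end{equation}

\begin{definition}
A \emph{solution in the sense of Young} for $(\lambda,\xi)\in\R\times\mathcal E$ is a curve $y\in C^\alpha([0,T],\R^{2N})$ that satisfies \eqref{eq:young}. Let $\mathcal D$ be the set of all $(\lambda,\xi)$ that have a solution.
\end{definition}

For $\xi$ of class $C^1$, these solutions correspond to the ordinary solutions of \eqref{eq:lam}. The parameter $\lambda$ records a rescaling of time. If $(q,p)$ solves \eqref{eq:second} with parameter $1$, then $(q(\lambda\,\cdot),\lambda p(\lambda\,\cdot))$ solves it with parameter $\lambda>0$ and input
\begin{equation}\label{eq:scale}
\xi_\lambda:=\big(w(\lambda\,\cdot),\lambda z(\lambda\,\cdot)\big),
\end{equation}
and conversely. If $\Xi:=(W,Z)$ belongs to the vibration $U$, then $\Xi_\lambda$ belongs to $U_\lambda:=\lambda U(\lambda\,\cdot)$. The number $\kappa$ of $U_\lambda$ is given by
\begin{equation}\label{eq:kl}
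\kappa_\lambda^2=\lambda^3\int_0^{\lambda T}r(t)^2\,\dd t.
\end{equation}
It takes every value in $(0,\kappa]$ as $\lambda$ ranges over $(0,1]$.

The next proof follows a standard use of the implicit function theorem for Young equations; compare \cite{NS}.

\begin{proposition}\label{prop:smooth}
Solutions in the sense of Young are unique. The set $\mathcal D$ is open, and the solution is a smooth map from $\mathcal D$ to $C^\alpha$. This holds for any $T>0$.
\end{proposition}

\begin{proof}
\emph{Linear equations.} For matrix-valued $M_k\in C^\beta$, let $\mathcal Ke:=\sum_k\int_0^\cdot M_ke\,\dd w^k$. By \eqref{eq:YL}, $\mathcal K$ is bounded from $C^\beta$ to $C^\alpha$. It is therefore compact on $C^\alpha$. Suppose that $e=\mathcal Ke$ and $e(s)=0$. On $[s,s+h]$ we have $\sup|e|+h^\beta[e]_\beta\le2h^\alpha[e]_\alpha$. So \eqref{eq:YL} gives $[e]_\alpha\le C'h^\alpha[e]_\alpha$ there, with $C'$ independent of $s$ and $h$. Hence $e$ vanishes on $[s,s+h]$ for a fixed small $h$. Starting from $e(0)=0$, we get $e=0$. By the Fredholm alternative, $\mathrm{id}-\mathcal K$ is invertible on $C^\alpha$.

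\emph{Uniqueness.} The difference of two solutions $y,\tilde y$ satisfies $e=\mathcal Ke$ with
\[
M_k=\int_0^1D_yf_k(\lambda,\tilde y+s(y-\tilde y),z)\,\dd s,
\]
and so it vanishes.

\emph{Smoothness.} Composition with a smooth function is a smooth operator on $C^\beta$, by Taylor's formula in this Banach algebra. Young integration is bounded and bilinear from $C^\beta\times C^\alpha$ to $C^\alpha$. Thus the difference of the two sides of \eqref{eq:young} is a smooth $C^\alpha$-valued function of $(\lambda,\xi,y)$. Its derivative in $y$ has the form $\mathrm{id}-\mathcal K$, and the implicit function theorem applies.
\end{proof}

We write $\Phi(\lambda,\xi)$ for the $q$-component of the solution.

\subsection{Linearization about the Averaged Motion}
For a scalar function $g$, let $Ig(t):=\int_0^tg(s)\,\dd s$.

\begin{proposition}\label{prop:lin}
There is $c_0>0$ such that $(\lambda,\xi)\in\mathcal D$ whenever $\lambda\in[0,1]$ and $\|\xi\|\le c_0$. If in addition $\xi$ is of class $C^1$, then
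\begin{equation}\label{eq:taylor}
\big\|\Phi(\lambda,\xi)-\bar q(\lambda\,\cdot)-A_iw^i-B_{ij}z^{ij}\big\|_\infty\le C\|\xi\|^2.
\end{equation}
The operators $A_i$ and $B_{ij}=B_{ji}$ depend on $\lambda$ and have the form
\begin{align}
A_ig(t)&=Y_i(\bar q(\lambda t))\,g(t)+\int_0^ta_i(t,s)\,g(s)\,\dd s,\label{eq:A}\\
B_{ij}g(t)&=-P_{ij}(\bar q(\lambda t))\,Ig(t)+\int_0^tb_{ij}(t,s)\,Ig(s)\,\dd s,\label{eq:B}
\end{align}
with $|a_i|,|b_{ij}|\le C$.
\end{proposition}

\begin{proof}
The compact set $[0,1]\times\{0\}$ lies in $\mathcal D$, and $\Phi(\lambda,0)=\bar q(\lambda\,\cdot)$. By Proposition~\ref{prop:smooth}, $\Phi$ is defined and has a bounded second derivative on a uniform neighborhood of this set. It remains to compute the first derivative in a direction $\xi$ of class $C^1$. For this we may use the ordinary differential equation \eqref{eq:lam}.

Linearize $\dot q=v$, $\dot v=F$ along the solution for $\xi=0$, and let $(\Psi_1,\Psi_2)(t,s)$ be the upper block row of the transition matrix. It is smooth in $(\lambda,t,s)$. At $s=t$ we have $\Psi_1=\mathrm{id}$, $\Psi_2=0$ and $\partial_s\Psi_2=-\mathrm{id}$. By variation of constants, the derivative at time $t$ equals
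\[
\int_0^t\big(\Psi_1(t,s)Y_i+\Psi_2(t,s)G_i\big)\,\dd w^i(s)-\int_0^t\Psi_2(t,s)P_{ij}\,\dd z^{ij}(s),
\]
where the coefficients are evaluated on the unperturbed solution at time $s$. One integration by parts in the first integral gives \eqref{eq:A}. Two integrations by parts in the second give \eqref{eq:B}.
\end{proof}

\section{Averaging Error and Existence of Motions}
\subsection{A Two-Sided Bound for the Averaging Error}
The lower bounds need the following condition.

\begin{assumption}[nondegeneracy]\label{ass:nd}
There are $k,l\in\{1,\ldots,m\}$, possibly equal, such that $P_{kl}(q_0)\ne0$.
\end{assumption}

The \emph{linear response} to a random vibration is $L:=A_iW^i+B_{ij}Z^{ij}$.

\begin{proposition}\label{prop:L}
Let $\lambda\in[0,1]$. Under Assumption~\ref{ass:mom}, $\E\|L\|_\infty\le C\theta$. If Assumption~\ref{ass:nd} also holds, then $\E\|L\|_\infty\ge c\theta$.
\end{proposition}

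\begin{proof}
The upper bound follows from \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:holder}. For the lower bound, take $k,l$ from Assumption~\ref{ass:nd}. By \eqref{eq:P}, one of $Y_k(q_0)$ and $Y_l(q_0)$ is nonzero, say $Y_k(q_0)$.

\emph{Separation of the terms.} The components of $U$ are independent and centered, so
\[
\E[L\mid U^k]=A_kW^k+B_{kk}Z^{kk}.
\]
By symmetry, this has the same law as $-A_kW^k+B_{kk}Z^{kk}$. Hence each of the two terms has expected norm at most $\E\|L\|_\infty$. If $k\ne l$, then
\[
2B_{kl}Z^{kl}=\E[L\mid U^k,U^l]-\E[L\mid U^k]-\E[L\mid U^l].
\]
In either case it suffices to prove $\E\|A_kW^k\|_\infty\ge cd$ and $\E\|B_{kl}Z^{kl}\|_\infty\ge c\kappa$.

Choose an integer $n$, independent of $\lambda$ and $U$, such that for $0\le t\le t_0:=T/n$,
\[
|Y_k(\bar q(t))|\ge\tfrac34|Y_k(q_0)|,\qquad t_0\sup|a_k|\le\tfrac14|Y_k(q_0)|,
\]
and such that the same inequalities hold for $P_{kl}$ and $b_{kl}$.

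\emph{Displacement.} Evaluate \eqref{eq:A} at a time where $|W^k|$ is maximal on $[0,t_0]$. This gives
\[
\|A_kW^k\|_\infty\ge\tfrac12|Y_k(q_0)|\sup_{t\le t_0}|W^k(t)|.
\]
By stationarity of the increments, the last supremum has expectation at least $d/n$.

\emph{Quadratic fluctuation.} Let $J:=\max_{t\le t_0}\E|IZ^{kl}(t)|$. Evaluating \eqref{eq:B} at a maximizing time and taking expectations gives
\[
\E\|B_{kl}Z^{kl}\|_\infty\ge\tfrac12|P_{kl}(q_0)|\,J.
\]
Put $t_1:=t_0/2$. By \eqref{eq:vs}, $4n\,\varsigma(t_1)\ge\varsigma(2T)\ge\sqrt{2T}\,\kappa$. For $0<h\le t_1$, Assumption~\ref{ass:mom} and \eqref{eq:incr} yield
\[
2J\ge\E\Big|\int_{t_1}^{t_1+h}Z^{kl}\,\dd s\Big|
\ge h\,\E|Z^{kl}(t_1)|-hK\kappa\sqrt{2h}
\ge h\kappa\Big(\frac{\sqrt{2T}}{4nK}-K\sqrt{2h}\Big).
\]
A small $h$, depending only on $n,K,T$, gives $J\ge c\kappa$.
\end{proof}

Define the \emph{averaging error} by $D:=\min\{1,\|Q-\bar q\|_\infty\}$, and put $D:=1$ if the motion does not exist on $[0,T]$. We can now prove the main result.

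\begin{theorem}\label{thm:error}
Let $U$ be a random vibration that satisfies Assumption~\ref{ass:mom}, let $Y_0$ be given by \eqref{eq:comp}, and suppose that Assumption~\ref{ass:nd} holds. Then
\begin{equation}\label{eq:main}
c\,\min\{1,d+\kappa\}\ \le\ \E D\ \le\ C\min\{1,d+\kappa\}.
\end{equation}
The constants depend on $U$ only through $K$, and the upper bound does not need Assumption~\ref{ass:nd}. In particular, for a sequence of such vibrations with a common $K$ and autocorrelations $r_n$, the motions converge to $\bar q$ uniformly on $[0,T]$ in probability if and only if
\[
\lim_{n\to\infty}\int_0^Tr_n(t)^2\,\dd t=0.
\]
\end{theorem}

\begin{proof}
\emph{Weak vibrations.} For $\lambda\in[0,1]$, let
\[
D(\lambda,\Xi):=\min\{1,\|\Phi(\lambda,\Xi)-\bar q(\lambda\,\cdot)\|_\infty\},
\]
with the value $1$ outside $\mathcal D$. Thus $D=D(1,\Xi)$. Every sample path satisfies
\[
\big|D(\lambda,\Xi)-\|L\|_\infty\big|\le C\|\Xi\|^2.
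\]
For $\|\Xi\|$ below a small constant, this follows from \eqref{eq:taylor}. Otherwise it follows from $D(\lambda,\Xi)\le1$ and $\|L\|_\infty\le C\|\Xi\|$. If $\theta\le1$, then \eqref{eq:holder} gives
\begin{equation}\label{eq:rem}
\E\|\Xi\|^2\le C\theta^{10/9}.
\end{equation}
Together with Proposition~\ref{prop:L}, this proves the upper bound, which is trivial for $\theta>1$. It also gives $\E D(\lambda,\Xi)\ge c\theta-C\theta^{10/9}$ for $\theta\le1$. Since $\theta\le\kappa+C\sqrt\kappa$, there is a constant $\kappa_0>0$ such that
\begin{equation}\label{eq:weak}
\E D(\lambda,\Xi)\ge c\theta\qquad\text{whenever }\kappa\le\kappa_0\text{ and }\lambda\in[0,1].
\end{equation}

\emph{Strong vibrations.} If $\kappa>\kappa_0$, use \eqref{eq:kl} to choose $\lambda\in(0,1)$ with $\kappa_\lambda=\kappa_0$. By \eqref{eq:scale}, $D(\lambda,\Xi_\lambda)$ is the averaging error of $Q$ on $[0,\lambda T]$, so it is at most $D$. The vibration $U_\lambda$ satisfies Assumption~\ref{ass:mom} with the same $K$. Applying \eqref{eq:weak} to it gives $\E D\ge c\kappa_0$.

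This proves \eqref{eq:main}. The last claim follows from $\kappa\le d+\kappa\le\kappa+C\sqrt\kappa$.
\end{proof}

\begin{remark}
For a fixed nonzero $U$ as in Theorem~\ref{thm:error}, the vibration $U(t/\varepsilon)$ has $\kappa^2=\varepsilon\int_0^{T/\varepsilon}r^2$. So no shaping of the spectrum gives an error of smaller order than $\sqrt\varepsilon$, whereas periodic inputs give $O(\varepsilon)$ \cite{Bullo}. For the vibration $a\sin B^i(t/\varepsilon)$ with $\varepsilon\le1$, Example~\ref{ex:sin} shows that $\E D$ is comparable to
\[
\min\{1,(a+a^2)\sqrt\varepsilon\}.
\]
As $\varepsilon\to0$, averaging therefore holds exactly for amplitudes $a=o(\varepsilon^{-1/4})$, although the displacement vanishes for all $a=o(\varepsilon^{-1/2})$.
\end{remark}

\begin{remark}
Neither assumption can be omitted from the lower bound. For $\ddot q=\dot u$ one has $Q-\bar q=W$, so $\kappa$ plays no role. A single sinusoid with uniform random phase and growing frequency can be averaged although $\kappa\not\to0$. It violates Assumption~\ref{ass:mom}, because $Z$ vanishes after each period.
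\end{remark}

\subsection{Gaussian Displacements without a Velocity}
For Gaussian vibrations, a large $\kappa$ destroys the motion quickly and with high probability. To see this, we use the inequality of Carbery and Wright \cite[Theorem~8]{CW}. It states that there is an absolute constant $C_0$ such that, for every standard Gaussian vector $\zeta$ and every nonzero polynomial $\pi$ of degree at most two with values in a Banach space,
\begin{equation}\label{eq:CW}
\PP\big(\|\pi(\zeta)\|\le x\big)\le C_0\big(x/\E\|\pi(\zeta)\|\big)^{1/2}\qquad(x>0).
\end{equation}

\begin{proposition}\label{prop:break}
Suppose that Assumption~\ref{ass:nd} holds, and let $\gamma>0$. There are $\kappa_*,c_*>0$ with the following property. For every Gaussian random vibration with $\kappa\ge\kappa_*$, there is a deterministic time $t_*\le T\min\{1,2\kappa^{-1/2}\}$ such that
\[
\PP\Big(Q\text{ exists on }[0,t_*]\text{ and }\sup_{t\le t_*}|Q(t)-\bar q(t)|\ge c_*\Big)\ge1-\gamma.
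\]
\end{proposition}

\begin{proof}
Let $\kappa_*\le1$ be small. Choose $\lambda\in(0,1]$ with $\kappa_\lambda=\kappa_*$, and put $t_*:=\lambda T$. By \eqref{eq:double} and \eqref{eq:kl}, $\kappa^2\le8\lambda^{-4}$, so $\lambda\le2\kappa^{-1/2}$. In the rest of the proof, $\Xi$, $\theta$ and $L$ refer to the vibration $U_\lambda$ and the parameter $\lambda$. Then $\kappa_*\le\theta\le C\sqrt{\kappa_*}$.

If $U_\lambda$ is replaced by its piecewise linear interpolation on a finite grid, then $L$ becomes a $C^0$-valued polynomial of degree at most two in a standard Gaussian vector. These polynomials converge uniformly to $L$ on every sample path as the mesh tends to zero. By Fatou's lemma, \eqref{eq:CW} holds for $L$ as well. Together with Proposition~\ref{prop:L}, it gives
\[
\PP\big(\|L\|_\infty\le2x\theta\big)\le C\sqrt x\qquad(x>0).
\]
By \eqref{eq:rem} and Markov's inequality, $\PP(\|\Xi\|>c_0)\le C\theta^{10/9}$. Likewise, the right-hand side of \eqref{eq:taylor} exceeds $x\theta$ with probability at most $C\theta^{1/9}/x$. Choose first $x$ and then $\kappa_*$ so small that these three probabilities sum to at most $\gamma$. Outside the three events, Proposition~\ref{prop:lin} shows that $Q$ exists on $[0,t_*]$ and deviates from $\bar q$ there by at least $x\theta\ge x\kappa_*=:c_*$.
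\end{proof}

Now let $W$ be a continuous centered Gaussian process on $\R$ with stationary increments, $W(0)=0$, and $m$ independent identically distributed components. The autocorrelation of its generalized velocity is the distribution
\[
r:=\frac12\,\frac{\dd^2}{\dd t^2}\,\E W^1(t)^2.
\]
Let $\rho_n$ be smooth probability densities whose supports shrink to $\{0\}$. Then $U_n:=(W*\rho_n)'$ is a Gaussian random vibration. Let $Q_n$ be the motion under $U_n$, with $Y_0$ given by \eqref{eq:comp}.

\begin{theorem}\label{thm:rough}
For $W$ and $Q_n$ as above, the following statements hold.
\begin{enumerate}
\item Let $r\in L^2_{\mathrm{loc}}(\R)$. Then there are an almost surely positive random time $\tau$ and a continuous $\M$-valued process $Q$ on $[0,\tau)$, neither depending on the mollifiers, with the following property. For every $t>0$, on the event $\{\tau>t\}$, we have $Q_n\to Q$ uniformly on $[0,t]$ in probability.
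\item Let $r\notin L^2_{\mathrm{loc}}(\R)$, and suppose that Assumption~\ref{ass:nd} holds. Then, along any given subsequence, there is almost surely no $t>0$ such that $Q_n$ converges uniformly on $[0,t]$. Moreover, no subsequence converges in law in $C^0([0,t],\M)$ for any $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Xi_n=(W_n,Z_n)$ belong to $U_n$, and write $\kappa(n)$ for its number $\kappa$. We have $\E\,U_n^1(s)U_{n'}^1(s')=r_{n,n'}(s-s')$, where $r_{n,n'}:=r*\rho_n*\rho_{n'}(-\,\cdot)$.

\emph{Convergence.} If $r\in L^2_{\mathrm{loc}}$, then $r_{n,n'}\to r$ in $L^2_{\mathrm{loc}}$ as $n,n'\to\infty$. By Wick's formula,
\[
\E\,Z_n^{ij}(t)Z_{n'}^{ij}(t)=\frac{1+\delta^{ij}}4\int_0^t\!\int_0^tr_{n,n'}(s-s')^2\,\dd s\,\dd s'.
\]
This has a limit as $n,n'\to\infty$, so $Z_n(t)$ converges in $L^2$ to some $Z(t)$. This is the usual construction of the Wick square. Interlacing two sequences of mollifiers shows that $Z$ does not depend on their choice. Clearly $W_n(t)\to W(t)$.

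On each bounded interval, \eqref{eq:holder} bounds the second moments of $\Xi_n$ in $C^{\alpha'}\times C^{\beta'}$. This space embeds compactly in $C^\alpha\times C^\beta$. Hence $\Xi_n\to\Xi:=(W,Z)$ in $C^\alpha\times C^\beta$ in probability.

Let $\tau$ be the supremum of all $t$ such that \eqref{eq:young}, with $\lambda=1$ and input $\Xi$, has a solution on $[0,t]$. Let $Q$ be its $q$-component. Since $\|\Xi_\lambda\|\to0$ as $\lambda\to0$, Proposition~\ref{prop:lin} and \eqref{eq:scale} give $\tau>0$. Proposition~\ref{prop:smooth} on $[0,t]$ gives the asserted convergence. The limit lies in $\M$ because $\M$ is closed.

\emph{Divergence.} Let $r\notin L^2_{\mathrm{loc}}$. If $\kappa(n)$ were bounded along a subsequence, then \eqref{eq:double}, applied on larger intervals, would bound the even functions $r_{n,n}$ in $L^2_{\mathrm{loc}}$ along it. They converge to $r$ as distributions, which would force $r\in L^2_{\mathrm{loc}}$. Thus $\kappa(n)\to\infty$.

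Fix $\gamma\in(0,1)$. By Proposition~\ref{prop:break} and continuity of $\bar q$, there are times $t_n\to0$ such that, for large $n$,
\[
\PP\Big(Q_n\text{ exists on }[0,t_n]\text{ and }\sup_{t\le t_n}|Q_n(t)-q_0|\ge c_*/2\Big)\ge1-\gamma.
\]
This excludes tightness of the laws along any subsequence. Along a given subsequence, infinitely many of these events occur with probability at least $1-\gamma$. In that case the paths are not equicontinuous at $0$, so they converge uniformly on no interval $[0,t]$. Finally, let $\gamma\to0$.
\end{proof}

\subsection{Vibrations of Critical Strength}
Between averaging ($\kappa\to0$) and breakdown ($\kappa\to\infty$), a new random force can appear. The next statement is a mechanical instance of the mechanism in \cite{Hairer}, and its probabilistic part is a central limit theorem of Breuer--Major type \cite{BM}.

\begin{proposition}\label{prop:white}
Let $U_n$ be Gaussian random vibrations such that $\int_{-t}^tr_n^2\to\sigma^2$ for every $t\in(0,T]$. Let $Z^{ij}=Z^{ji}$, $i\le j$, be independent Brownian motions with variances $\frac14(1+\delta^{ij})\sigma^2t$. Suppose that the solution of
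\begin{equation}\label{eq:limit}
\nabla_{\dot Q}\dot Q=\bar Y_0(Q)+R(Q)\dot Q-\langle Y_i:Y_j\rangle(Q)\,\dot Z^{ij}
\end{equation}
in the sense of \cite{SE}, with initial value $(q_0,v_0)$, exists almost surely on $[0,T]$. Then the motions $Q_n$ exist on $[0,T]$ with probability tending to one, and they converge in law to $Q$ in $C^0([0,T],\M)$.
\end{proposition}

\begin{proof}
The hypothesis gives $\int_t^Tr_n^2\to0$ for every $t>0$. Splitting the integral at a small $t$ and using the Cauchy--Schwarz inequality, we get $\int_0^T|r_n|\to0$. So $W_n(t)\to0$ in $L^2$, and the covariance operator $\mathcal C_n$ of $U_n$ on $L^2([0,T],\R^m)$ tends to zero in norm.

Let $\phi$ be a step function with values in the symmetric matrices. Then $\int_0^T\phi_{ij}\,\dd Z_n^{ij}$ has the law of $\sum_k\mu_k(\zeta_k^2-1)$. Here the $\zeta_k$ are independent standard Gaussians, and the $\mu_k$ are the eigenvalues of $\frac12\mathcal C_n^{1/2}\phi\,\mathcal C_n^{1/2}$. We have $\max_k|\mu_k|\to0$, and the variance is
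\[
\frac12\int_0^T\!\int_0^T\operatorname{tr}\big(\phi(s)\phi(s')\big)\,r_n(s-s')^2\,\dd s\,\dd s'\ \longrightarrow\ \frac{\sigma^2}2\int_0^T\operatorname{tr}\big(\phi(s)^2\big)\,\dd s.
\]
By Lyapunov's central limit theorem, the finite-dimensional distributions of $Z_n$ converge to those of $Z$. Tightness follows from \eqref{eq:holder}, so $\Xi_n\to(0,Z)$ in law in $\mathcal E$.

For $w=0$ and $\lambda=1$, equation \eqref{eq:second} is exactly the equation \eqref{eq:ode} that belongs to \eqref{eq:limit}. The claim follows from Proposition~\ref{prop:smooth} and the continuous mapping theorem.
\end{proof}

\section{Example: A Pendulum with a Randomly Moving Pivot}\label{sec:ex}
Consider a planar or spherical pendulum of unit mass and length. Then $\M$ is the unit sphere in $\R^N$ with $N\in\{2,3\}$, and $\nabla$ is its Levi-Civita connection. The field $Y_0$ is gravity, and $R=-\nu\,\mathrm{id}$ with a damping constant $\nu>0$. Let the pivot be located at $-W(t)\in\R^N$. In the moving frame, the equation of motion is \eqref{eq:sys} with $m=N$, $u=\dot W$ and
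\[
Y_i(q)=e_i-q^iq,\qquad \Gamma(q)(v,v')=(v\cdot v')\,q.
\]
Formula \eqref{eq:P} gives $P_{ij}=-q^iY_j-q^jY_i$. Since $q^iY_i=0$, it follows that
\[
\sum_kP_{kk}=0,\qquad q^jP_{ij}=-Y_i.
\]
By the first identity, $\bar Y_0=Y_0$. No compensating force is involved, and the averaged system is the pendulum with a resting pivot. By the second identity, Assumption~\ref{ass:nd} holds at every configuration.

\emph{Strong vibrations.} Let the pivot velocity be $aU(t/\varepsilon)$, where $U$ is a Gaussian random vibration with $0<\sigma^2:=\int_\R r^2<\infty$, and let $\varepsilon\to0$. Then $\kappa$ is comparable to $a^2\sqrt\varepsilon$, and there are three regimes.

If $a\varepsilon^{1/4}\to0$, then by Theorem~\ref{thm:error} the pendulum moves in the limit as if the pivot were at rest. If $a\varepsilon^{1/4}\to\infty$, then by Proposition~\ref{prop:break} the motions have no continuous limit in the uniform topology.

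If $a=\varepsilon^{-1/4}$, we use Proposition~\ref{prop:white}. The solution of \eqref{eq:limit} does not explode, since
\[
\nabla_{\dot q}p=Y_0-\nu\dot q+Z^{ij}\nabla_{\dot q}P_{ij},\qquad \dot q=p-P_{ij}Z^{ij},
\]
and the right-hand sides grow at most linearly in $|p|$. The limiting random force is the tangential part of $2\dot Zq$, an isotropic white noise of intensity $\sigma^2$. Thus the pendulum obeys the Langevin equation at temperature $\sigma^2/(2\nu)$, although the displacement of the pivot tends to zero.

\emph{Rough pivots.} Let the components of $W$ be independent fractional Brownian motions with Hurst index $H\in(0,1)$. Then $r=\frac12(|t|^{2H})''$. This is a Dirac mass for $H=1/2$. Otherwise it equals $H(2H-1)|t|^{2H-2}$ away from the origin, and on all of $\R$ if $H>1/2$. Hence $r\in L^2_{\mathrm{loc}}$ exactly when $H>3/4$. By Theorem~\ref{thm:rough}, the mollified motions have a local limit if and only if $H>3/4$. In particular, they have none for a Brownian pivot.

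The criterion is not a condition on H\"older exponents. With independent standard Gaussians $\zeta_k,\zeta_k'$, let each component of $W$ have the law of
\[
\sum_{k\ge1}2^{-k}\big(\zeta_k\sin(2^kt)+\zeta_k'(1-\cos(2^kt))\big).
\]
These paths are H\"older continuous of every order below one, so they are smoother than those of any fractional Brownian motion. But $r=\sum_k\cos(2^kt)$ is not locally square integrable, and the mollified motions diverge almost surely.

\section{Conclusions}
For a fixed averaged system with a nonzero symmetric product at the initial configuration, and for random vibrations with Gaussian-type moments, we have determined the averaging error up to constant factors. The $L^2$ norm of the autocorrelation decides whether averaging holds. In the Gaussian case, it also decides whether a rough displacement defines a motion at all. The results are restricted to independent, identically distributed, symmetric components, and the motion in Theorem~\ref{thm:rough} is constructed only up to its explosion time. Correlated components and global existence for rough displacements remain open.

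\begin{thebibliography}{99}
\bibitem{BR} A.~Bressan and F.~Rampazzo. On differential systems with quadratic impulses and their applications to Lagrangian mechanics. \emph{SIAM J. Control Optim.}, 31:1205--1220, 1993.
\bibitem{BM} P.~Breuer and P.~Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.}, 13:425--441, 1983.
\bibitem{Bullo} F.~Bullo. Averaging and vibrational control of mechanical systems. \emph{SIAM J. Control Optim.}, 41:542--562, 2002.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.
\bibitem{DG} K.~Dareiotis and M.~Gerencs\'er. It\^o perspective on variance renormalisation. arXiv:2603.22272, 2026.
\bibitem{GH} M.~Gerencs\'er and Y.-S.~Hsu. Variance renormalisation in regularity structures -- the case of $2d$ gPAM. arXiv:2602.17369, 2026.
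\bibitem{Hairer} M.~Hairer. Renormalisation in the presence of variance blowup. arXiv:2401.10868, 2024.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Khasminskii} R.~Z.~Khasminskii. On stochastic processes defined by differential equations with a small parameter. \emph{Theory Probab. Appl.}, 11:211--228, 1966.
\bibitem{LuoSheng} Y.~Luo and K.~Sheng. Stability analysis of the nonlinear pendulums under stochastic perturbations. arXiv:2412.16639, 2024.
\bibitem{MR} M.~B.~Marcus and J.~Rosen. An almost sure limit theorem for Wick powers of Gaussian differences quotients. \emph{IMS Collections}, 5:258--272, 2009.
\bibitem{NS} D.~Nualart and B.~Saussereau. Malliavin calculus for stochastic differential equations driven by a fractional Brownian motion. \emph{Stochastic Process. Appl.}, 119:391--409, 2009.
\bibitem{Ovseyevich} A.~I.~Ovseyevich. The stability of an inverted pendulum when there are rapid random oscillations of the suspension point. \emph{J. Appl. Math. Mech.}, 70, 2006.
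\bibitem{Sussmann} H.~J.~Sussmann. On the gap between deterministic and stochastic ordinary differential equations. \emph{Ann. Probab.}, 6:19--41, 1978.
\bibitem{SE} R.~Suttner and C.~Ebenbauer. Averaging of random vibrations in mechanical systems in the sense of It\^o, Stratonovich, and Sussmann. arXiv:2606.12266, 2026.
\bibitem{WXZ} X.~Wang, P.~Xia, and G.~Zheng. Hyperbolic Anderson model with time-independent rough noise: solvability and exact asymptotics. arXiv:2611.37469, 2026.
\bibitem{Young} L.~C.~Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67:251--282, 1936.
\end{thebibliography}
\end{document}
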